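# Optimal Cooperative Triangulation in MSBNs with a Bounded Number of Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

To compile a multiply sectioned Bayesian network (MSBN), agents on a hypertree must triangulate their local graphs consistently, so that every interface has a linkage tree, while exchanging only links between shared nodes. Xiang's algorithm does this by repeating a traversal of the hypertree until a test succeeds. Its analysis shows that the repetition ends, and gives no guarantee on sparseness.

We present an algorithm that sends at most $2r+1$ messages across an interface $S$, where $r=\min(|S|-1,\mu)$ and $\mu$ is the largest number of agents that share a node of $S$. It returns an inclusion-minimal solution in polynomial time. If each agent solves one ordinary (NP-hard) triangulation problem on its own nodes exactly, the result is optimal among all solutions, for the whole system and for every agent at once. The measure may be the number of fill-ins, the total table size or the largest table size. We also show that the worst-case number of messages is optimal up to a constant factor among protocols based on greedy node elimination. This class contains our algorithm, and Xiang's with its minimum fill-in heuristic.

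## 1 Introduction

A multiply sectioned Bayesian network (MSBN) divides a probabilistic model among cooperating agents [12]. Before inference, it is compiled into a linked junction forest. The difficult step of compilation is triangulation. The local chordal graphs must agree on shared nodes and must admit a linkage tree at every interface, although no agent may see the internal structure of another.

Xiang, Poole and Beddoes [12] treated agents organized as a hyperstar. Xiang [10] formulated the general problem, called *cooperative triangulation*, and solved it with the algorithm SafeCoTriangulate (Theorems 11–13 of [10]). This is the strongest guarantee for the problem that we know of. It leaves two questions unanswered. First, the algorithm restarts whenever a final test adds a link, and the number of restarts is bounded only through the number of links that could be added. Second, the sparseness of the result is assessed only by experiment. Xiang and Jensen [11] triangulate with a single propagation, but they use a separate triangulation for each direction of communication and so solve a different problem.

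In this work we answer both questions, under the requirements of [10].

1. **Messages.** Let $r_e=\min(|S_e|-1,\mu_e)$, where $S_e$ is the interface on hyperlink $e$ and $\mu_e$ is the largest number of agents that share one of its nodes. Our algorithm sends at most $2r_e+1$ messages over $e$, whatever the size of the system. For example, five messages per hyperlink suffice when no variable belongs to more than two agents.
2. **Sparseness.** The result is always an inclusion-minimal solution. If each agent solves one local triangulation problem exactly, the result matches the best solution available to a central compiler that sees all subnets and obeys the same structural requirements. It is then also the best solution for each individual agent (Theorem 14 and Corollary 15).
3. **Lower bound.** With $n$ agents and $\rho=\max_e r_e$, our algorithm sends at most $(2\rho+1)(n-1)$ messages. There are instances, with $\rho$ and $n/\rho$ arbitrarily large, on which every protocol based on greedy elimination needs at least $n(\rho-7)/4$ messages to reach any solution (Theorem 18).

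We use two known ideas. The condition for a linkage tree is a form of monophonic convexity [4], known in statistics as collapsibility [1]. Work on collapsibility, such as [7, 5], enlarges a set until it is convex in a fixed graph. Here the sets are fixed and the graph grows. The second idea is that minimal triangulations decompose along complete separators [9, 6]. Our main new step is a bound on how long the links forced by different interfaces can continue to force one another (Lemma 11 and Theorem 12).

Section 2 reviews MSBNs, and Section 3 fixes terminology. Section 4 states the problem. We study a single interface in Section 5 and the interaction of interfaces in Section 6. Section 7 gives the algorithm and the main theorem, and Section 8 gives the lower bound. Section 9 compares the algorithm with SafeCoTriangulate, and Section 10 analyzes its running time.

## 2 Overview of MSBNs

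An MSBN consists of Bayesian subnets, one for each agent. The agents are the vertices of a tree, called the *hypertree*, whose edges are called *hyperlinks*. The variables common to two adjacent agents form their interface, or *d-sepset*. A variable held by two agents is held by every agent between them.

Compilation begins with moralization, which gives each agent an undirected graph. These graphs are then triangulated, and each is converted into a junction tree with one table per clique. Finally, each d-sepset is organized as a *linkage tree*, which lets a belief over the d-sepset be sent in factored form. By Theorem 7 of [10], the linkage tree exists exactly when the nodes outside the d-sepset can be eliminated first without fill-ins. From here on, only the undirected graphs matter.

## 3 Graph-theoretical terminologies

Let $X$ be a simple undirected graph over a finite set $N$ of nodes. For $W\subseteq N$, we write $X[W]$ for the induced subgraph and $X-W$ for $X[N\setminus W]$. A link is *over* $W$ if both its ends lie in $W$. A *supergraph* of $X$ has the same nodes and all links of $X$. A set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. A node is *simplicial* if its neighbors form a complete set. The *boundary* $\partial C$ of a set $C$ consists of the nodes outside $C$ that have a neighbor in $C$.

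A graph is *chordal* if it has no chordless cycle of length at least four. A *triangulation* of $X$ is a chordal supergraph of $X$. It is *minimal* if it contains no other triangulation of $X$.

To *eliminate* a node, we join its nonadjacent neighbors by new links, called *fill-ins*, and delete the node. Adding to $X$ the fill-ins from an elimination of all its nodes gives a triangulation, and $X$ is chordal iff some elimination has no fill-ins [8]. A chordal graph that is not complete has two nonadjacent simplicial nodes [3].

An elimination is *in the order* $(N\setminus S,S)$ if it removes all nodes outside $S$ before any node of $S$. If some such elimination has no fill-ins, $X$ is *eliminable* in that order.

**Definition 1** *An $S$-path is a path with two distinct ends in $S$ and no interior node in $S$. A single link over $S$ counts as an $S$-path. The set $S$ is* convex *in $X$ if the ends of every $S$-path of $X$ are adjacent.*

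Equivalently, every component of $X-S$ has a complete boundary. If $S$ is convex in $X$, then $S\cap W$ is convex in $X[W]$. The following lemma is known (see [8, 4, 7]). We include its short proof.

**Lemma 2** *Let $X$ be a graph over $N$ and let $S\subseteq N$.*

*(1) In every elimination in the order $(N\setminus S,S)$, the ends of each $S$-path are joined by a link of $X$ or by a fill-in.*

*(2) $X$ is eliminable in this order iff $X$ is chordal and $S$ is convex in $X$.*

Proof:

(1) Eliminating an interior node of the path joins its two neighbors on the path. All interior nodes are eliminated before the ends.

(2) Necessity follows from (1). For sufficiency, use induction on $|N\setminus S|$. The case $N=S$ holds because $X$ is chordal. Otherwise let $C$ be a component of $X-S$. The graph $X[C\cup\partial C]$ is complete or has two nonadjacent simplicial nodes. Since $\partial C$ is complete, in both cases this graph has a simplicial node in $C$. That node is simplicial in $X$, and deleting it preserves both hypotheses. $\square$

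## 4 The problem of cooperative triangulation

An instance has $n\ge2$ agents on a hypertree. Agent $t$ holds a graph $G_t$ over $N_t$. A hyperlink $e=tu$ has the nonempty d-sepset $S_e=N_t\cap N_u$, and $G_t[S_e]=G_u[S_e]$. The agents that hold any given node form a subtree. We write $G$ for the union of the local graphs and $V$ for its set of nodes.

Each agent $t$ must find a supergraph $H_t$ of $G_t$, such that the union $H$ of these graphs is chordal and the three requirements of [10] hold.

**Requirement 1** *For each hyperlink $e$ at $t$, $H_t$ is eliminable in the order $(N_t\setminus S_e,S_e)$.*

**Requirement 2** *For each hyperlink $e=tu$, $H_t[S_e]=H_u[S_e]$.*

**Requirement 3** *A message sent over a hyperlink $e$ contains only links over $S_e$.*

Requirement 3 is the privacy requirement, in the form in which it is verified in [10]. Requirement 2 and the subtree property give $H[N_t]=H_t$, so the output is determined by $H$.

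**Definition 3** *A graph over $V$ is* sectioned *if each of its links is over some $N_t$. A* solution *is a sectioned triangulation $H$ of $G$ such that the graphs $H[N_t]$ satisfy Requirement 1. A solution is* minimal *if it contains no other solution.*

Requirement 1 concerns one agent at a time. The next lemma relates it to paths in the whole system. It expresses the propagation of fill-ins described in [11].

**Lemma 4** *For each agent $t$, let $X_t$ be any graph over $N_t$, and let $X$ be the union of these graphs. For each ordered pair $(t,u)$ of adjacent agents, let $F_{tu}$ be a set of links over $S_{tu}$. Suppose that $F_{tu}$ joins the ends of every $S_{tu}$-path in the graph formed by $X_t$ and the sets $F_{vt}$, $v\ne u$.*

*Then $F_{tu}\cup F_{ut}$ joins the ends of every $S_{tu}$-path of $X$.*

Proof:

Let $X_{tu}$ be the union of the graphs on $t$'s side of the hyperlink $tu$. A node outside $S_{tu}$ is held on only one side. Hence every $S_{tu}$-path of $X$ lies in $X_{tu}$ or in $X_{ut}$. We show that $F_{tu}$ joins the ends of each $S_{tu}$-path $P$ of $X_{tu}$, by induction on the number of agents on $t$'s side.

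Cut $P$ into segments at its nodes in $N_t$. A node outside $N_t$ is held in only one branch of the hypertree at $t$. Therefore each segment is either a link of $X_t$ or an $S_{vt}$-path of $X_{vt}$ for a neighbor $v\ne u$ of $t$. By induction, a segment of the second kind can be replaced by a link of $F_{vt}$. After these replacements, $P$ is a path to which the hypothesis on $F_{tu}$ applies. $\square$

**Proposition 5** *A sectioned triangulation $H$ of $G$ is a solution iff every d-sepset is convex in $H$.*

Proof:

By Lemma 2, Requirement 1 says that $S_e$ is convex in $H[N_t]$ whenever $e$ is at $t$. This follows from convexity in $H$. For the converse, apply Lemma 4 with $X_t=H[N_t]$ and with $F_{tu}$ the set of links of $H[S_{tu}]$. $\square$

## 5 Triangulation around a single convex set

We first show that a convex set splits minimal triangulation into independent choices. Let $S$ be a nonempty convex set in a graph $K$. The *pieces* are the set $S$ and the sets $C\cup\partial C$, for the components $C$ of $K-S$. The next lemma is a form of decomposition by complete separators [9, 6].

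**Lemma 6** *A supergraph $M$ of $K$ is a minimal triangulation of $K$ iff every link of $M$ is over a piece and $M[P]$ is a minimal triangulation of $K[P]$ for every piece $P$.*

*In that case $M-S$ and $K-S$ have the same components, with the same boundaries. In particular, $S$ is convex in $M$.*

Proof:

Call a supergraph of $K$ *confined* if each of its links is over a piece. In a confined supergraph, the components outside $S$ and their boundaries are those of $K$. A cycle that meets a component $C$ and leaves $C\cup\partial C$ contains two nonconsecutive nodes of $\partial C$, and so has a chord. Hence a confined supergraph is chordal iff it is chordal on every piece.

If $M$ is any triangulation of $K$, the union of the graphs $M[P]$ is therefore a triangulation contained in $M$. Thus minimal triangulations are confined. Two different pieces intersect in a complete set of $K$, so the added links can be chosen independently in each piece. A confined triangulation is consequently minimal iff it is minimal on every piece. $\square$

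We measure triangulations by costs of the following form.

**Definition 7** *An* additive cost *is a function*
$$c(X)=\sum_{\text{links }xy\text{ of }X}\alpha(xy)+\sum_{\text{cliques }Q\text{ of }X}\beta(Q),$$
*where $\alpha$ and $\beta$ are arbitrary real functions. A minimal triangulation of $K$ is* $c$-optimal *if it has the least cost among the minimal triangulations of $K$.*

For a graph $R$ over $S$, let $M\triangleleft R$ be the graph obtained from $M$ by replacing its links over $S$ with those of $R$.

**Lemma 8** *Let $S$ be a nonempty convex set in $K$. Let $M$ and $R$ be minimal triangulations of $K$ and $K[S]$, respectively.*

*(1) $M\triangleleft R$ is a minimal triangulation of $K$. Each of its complete sets is complete in $M$ or in $R$.*

*(2) For every additive cost, $c(M\triangleleft R)-c(R)=c(M)-c(M[S])$.*

*(3) If $M$ is $c$-optimal, so is $M[S]$. If $R$ is also $c$-optimal, so is $M\triangleleft R$.*

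Proof:

(1) A piece $C\cup\partial C$ meets $S$ in a complete set of $K$, so $M$ and $M\triangleleft R$ agree on this piece. Lemma 6 gives the first claim. The second holds because a complete set not contained in $S$ lies in such a piece.

(2) We first show that a complete set $Q$ of $K[S]$ is a clique either in all minimal triangulations of $K[S]$ or in none. Let $R'$ be one of them. If $Q$ is not maximal in $R'$, then some component $D$ of $R'-Q$ has boundary $Q$.

Conversely, suppose that such a $D$ exists. By Lemma 2, $R'[D\cup Q]$ is eliminable in the order $(D,Q)$. While $D$ has more than one node, deleting a simplicial node of $D$ leaves $D$ connected, with boundary $Q$. The last node of $D$ is thus adjacent to all of $Q$, and $Q$ is not maximal.

Being complete, $Q$ is convex in $K[S]$. By Lemma 6, the existence of $D$ does not depend on $R'$. This proves the claim.

Now let $\mathcal A$ be the family of subsets of $S$ whose nodes have a common neighbor outside $S$ in $M$. The cliques of $M$ contained in $S$ are the cliques of $M[S]$ that are not in $\mathcal A$. Hence
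$$c(M)-c(M[S])=\sum_{\substack{\text{links }xy\text{ of }M\\ \text{not over }S}}\alpha(xy)+\sum_{\substack{\text{cliques }Q\text{ of }M\\ Q\not\subseteq S}}\beta(Q)-\sum_{\substack{\text{cliques }Q\text{ of }M[S]\\ Q\in\mathcal A}}\beta(Q).$$
Replacing $M$ by $M\triangleleft R$ changes no piece other than $S$. It therefore preserves the first two sums and the family $\mathcal A$. Each member of $\mathcal A$ lies in some $\partial C$ and is complete in $K[S]$. By the claim, the third sum is preserved too.

(3) If $M$ is $c$-optimal, then (1) and (2) give $c(R)-c(M[S])=c(M\triangleleft R)-c(M)\ge0$ for every $R$. Both assertions follow. $\square$

## 6 Fill-ins forced by multiple d-sepsets

Adding links to make one d-sepset convex may destroy the convexity of another. We therefore iterate.

**Definition 9** *Let $G^{(0)}=G$. Obtain $G^{(i+1)}$ from $G^{(i)}$ by joining the ends of every $S_e$-path of $G^{(i)}$, for all hyperlinks $e$ at once. The final graph of this increasing sequence is the* closure $G^*$.

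For example, let a central agent hold the path $x,x',z,y',y$, and let it have the d-sepsets $\{x,z,y\}$ and $\{x',y'\}$ with two leaf agents that hold nothing else. The first step adds $xz$, $zy$ and $x'y'$. The last of these creates the path $x,x',y',y$, so the second step adds $xy$. The result is $G^*$. It is not chordal, since the cycle $x,x',y',y$ has no chord.

In general $G^*$ is sectioned, and every d-sepset is convex in it. Each $N_t$ is convex in it too. Indeed, as in the proof of Lemma 4, an $N_t$-path with an interior node is an $S_e$-path for some hyperlink $e$ at $t$.

The next theorem shows that once $G^*$ is known, only an ordinary triangulation problem remains.

**Theorem 10** *Every solution contains $G^*$. For a graph $H$ over $V$, the following are equivalent:*

*(a) $H$ is a minimal solution.*

*(b) $H$ is a minimal triangulation of $G^*$.*

*(c) $H$ is sectioned, and $H[N_t]$ is a minimal triangulation of $G^*[N_t]$ for every agent $t$.*

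Proof:

By Proposition 5, a solution that contains $G^{(i)}$ contains $G^{(i+1)}$. Hence every solution is a triangulation of $G^*$.

[(a)⇔(b)] It now suffices to show that every minimal triangulation $H$ of $G^*$ is a solution. By Lemma 6, every d-sepset is convex in $H$. Suppose that no agent holds both $x$ and $y$. Then some hyperlink $e$ separates the agents holding $x$ from those holding $y$. The two nodes lie in different components of $G^*-S_e$, and by Lemma 6 they are not adjacent in $H$. Thus $H$ is sectioned, and Proposition 5 applies.

[(b)⇒(c)] We have just seen that $H$ is sectioned. Apply Lemma 6 with $K=G^*$ and $S=N_t$.

[(c)⇒(a)] For each $e$ at $t$, the set $S_e$ is convex in $G^*[N_t]$, and hence in $H[N_t]$ by Lemma 6. Lemma 2 gives Requirement 1.

Let $t$ be a leaf with hyperlink $e$. The nodes of $N_t\setminus S_e$ have all their links in $H[N_t]$, so they can be eliminated from $H$ without fill-ins. Remove $t$ and repeat until one agent remains. Its graph is chordal, so $H$ is chordal and is a solution.

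If a solution $H'$ is contained in $H$, then $H'[N_t]$ is a triangulation of $G^*[N_t]$ contained in $H[N_t]$. The two are equal for every $t$, and so $H'=H$. $\square$

We now bound the number of steps needed to reach $G^*$. Instead of counting links, we follow the components that remain when a set of nodes is deleted.

For $J\subseteq V$, define the *depth* $d(J)$ as the largest $d\ge0$ for which there are hyperlinks $e_1,\dots,e_d$ with
$$J\supsetneq J\cap S_{e_1}\supsetneq J\cap S_{e_1}\cap S_{e_2}\supsetneq\cdots\supsetneq J\cap S_{e_1}\cap\cdots\cap S_{e_d}.$$

**Lemma 11** *If $i\ge d(J)$, then $G^{(i)}-J$ and $G^{(i+1)}-J$ have the same components.*

Proof:

We use induction on $d(J)$. Let $xy$ be a link of $G^{(i+1)}-J$ that is not in $G^{(i)}$. We must show that $x$ and $y$ are connected in $G^{(i)}-J$.

For some d-sepset $S$, the nodes $x$ and $y$ are the ends of an $S$-path $P$ of $G^{(i)}$. Put $J'=J\cap S$. The interior of $P$ avoids $S$ and its ends avoid $J$, so $P$ avoids $J'$. If $J'=J$, we are done. This covers the case $d(J)=0$.

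Otherwise $d(J')\le d(J)-1\le i-1$. By induction, $G^{(i-1)}-J'$ and $G^{(i)}-J'$ have the same components. So $G^{(i-1)}-J'$ contains a path $P'$ from $x$ to $y$. List the nodes of $S$ on $P'$ in their order along the path. Consecutive nodes of this list are the ends of an $S$-path of $G^{(i-1)}$, and hence are adjacent in $G^{(i)}$. All listed nodes lie in $S\setminus J'=S\setminus J$. The list is therefore a path from $x$ to $y$ in $G^{(i)}-J$. $\square$

Let $\mu_e$ be the largest number of agents that hold one node of $S_e$, and put
$$r_e=\min(|S_e|-1,\ \mu_e),\qquad \rho=\max_e r_e.$$

**Theorem 12** *If $xy$ is a link of $G^*$ over $S_e$, then $x$ and $y$ are the ends of an $S_e$-path of $G^{(r_e-1)}$. In particular, $G^*=G^{(\rho)}$.*

Proof:

Put $J=S_e\setminus\{x,y\}$ and $d=d(J)$. Clearly $d\le|J|=|S_e|-2$.

We also have $d\le\mu_e-1$. This is immediate if $d=0$. Otherwise take $e_1,\dots,e_d$ as in the definition of depth. Since $J\subseteq S_e$ and the inclusions are strict, the hyperlinks $e,e_1,\dots,e_{d-1}$ are distinct. The next-to-last set of the chain is nonempty, and any of its nodes lies in all $d$ of their d-sepsets. These $d$ hyperlinks of a tree touch at least $d+1$ agents. So $d+1\le\mu_e$.

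Thus $d\le r_e-1$. By Lemma 11, $G^{(r_e-1)}-J$ and $G^*-J$ have the same components. The former graph therefore has a path from $x$ to $y$, and this is an $S_e$-path.

It follows that $xy$ is a link of $G^{(r_e)}$. Every link added in forming $G^*$ is over some d-sepset, which gives the last claim. $\square$

In the example above, the d-sepset $\{x,z,y\}$ has $r_e=2$, and both steps are needed.

## 7 Optimal cooperation on a hypertree

The agents first compute $G^*$. Each then triangulates its own part independently, and one outward pass reconciles their choices.

Root the hypertree at any agent. The number $r_e$ depends only on the d-sepsets, so the system designer can supply it. If $\mu_e$ is not to be disclosed, the two agents on $e$ can use $|S_e|-1$ in place of $r_e$. The proofs below apply to that choice as well.

**Algorithm 1 (Forward)** Executed by agent $t$ toward its neighbor $u$.

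1. Add to the local graph a link between the ends of each of its $S_{tu}$-paths.
2. Send $u$ the links of the local graph over $S_{tu}$.

An agent adds all links that it receives to its local graph, which is initially $G_t$. A hyperlink $e$ is *active* in round $i$ if $i\le r_e$.

**Algorithm 2 (Close)** Each agent does the following in rounds $i=1,2,\dots$, for as long as it has an active hyperlink.

1. Receive a message from each child whose hyperlink is active.
2. If it has a parent and that hyperlink is active, run Forward toward the parent, and then receive a message from the parent.
3. Run Forward toward each child whose hyperlink is active.

**Algorithm 3 (OptCoTriangulate)** Each agent $t$ does the following.

1. Run Close.
2. On a copy of the local graph, compute a minimal triangulation $M_t$.
3. If $t$ is the root, set $H_t=M_t$. Otherwise receive $H_p[S_{pt}]$ from the parent $p$, and set $H_t=M_t\triangleleft H_p[S_{pt}]$.
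4. Adopt $H_t$ as the local graph, and send each child $u$ the links of $H_t[S_{tu}]$.

Step 2 makes no reference to d-sepsets or elimination orders. Each agent may use its own routine and break ties as it likes.

**Proposition 13** *Every link added or sent during Close belongs to $G^*$. When Close halts, agent $t$ holds $G^*[N_t]$.*

Proof:

The first claim follows by induction on the operations, because every d-sepset is convex in $G^*$.

In each round, messages travel first toward the root and then away from it, so no agent waits forever. Consider first the *full run*, in which all hyperlinks are active for $\rho$ rounds.

Fix a round. Let $X_t$ be the graph of $t$ at its start, and let $F_{tu}$ be the message from $t$ to $u$ in this round. Agent $t$ runs Forward toward $u$ only after hearing from all its other neighbors, so Lemma 4 applies. At the end of the round, both agents on a hyperlink $e$ hold a link between the ends of every $S_e$-path of $\bigcup_tX_t$.

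By induction, the union of the local graphs after round $i$ contains $G^{(i)}$. By Theorem 12, both agents on $e$ hold all links of $G^*[S_e]$ after round $r_e$. (If $r_e=0$, there are no such links.) Later executions of Forward over $e$ therefore change neither agent's graph. Omitting them gives Close, which consequently has the same result as the full run.

Finally, let $xy$ be a link of $G^*[N_t]$ that is not in $G_t=G[N_t]$. It is over some d-sepset. By the subtree property it is over a d-sepset at $t$, so $t$ holds it. $\square$

We now prove the main result.

**Theorem 14** *OptCoTriangulate halts after sending at most $2r_e+1$ messages over each hyperlink $e$. Let $H$ be the union of the graphs $H_t$.*

*(1) Requirements 1 through 3 hold, and $H$ is a minimal solution, for every choice of the minimal triangulations $M_t$.*

*(2) Every link sent belongs to $H$. Every link sent during Close belongs to all solutions.*

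*(3) Let $c$ be an additive cost, and suppose that every $M_t$ is $c$-optimal. Then, for every minimal solution $H'$,*
$$c(H)\le c(H')\qquad\text{and}\qquad c(H[N_t])\le c(H'[N_t])\ \text{ for every agent }t.$$

Proof:

Close sends two messages over $e$ in each of $r_e$ rounds, and step 4 sends one more.

(1) By Proposition 13, $M_t$ is a minimal triangulation of $G^*[N_t]$. We show the same for $H_t$, proceeding outward from the root, where $H_t=M_t$.

Let $p$ be the parent of $t$, and put $S=S_{pt}$. This set is convex in both $G^*[N_p]$ and $G^*[N_t]$. By the inductive hypothesis and Lemma 6, $H_p[S]$ is a minimal triangulation of $G^*[S]$. By Lemma 8(1), $H_t$ is a minimal triangulation of $G^*[N_t]$.

By construction $H_t[S]=H_p[S]$, so Requirement 2 holds and $H[N_t]=H_t$. Theorem 10 shows that $H$ is a minimal solution. Requirement 3 is evident from the messages.

(2) This follows from Proposition 13, Theorem 10 and step 4.

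(3) The same induction, with Lemma 8(3), shows that every $H_t$ is $c$-optimal for $G^*[N_t]$. By Theorem 10, $H'[N_t]$ is a minimal triangulation of that graph. This gives the local inequalities.

For the global inequality, start with a $c$-optimal minimal triangulation $M$ of $G^*$. For each agent $t$ in turn, replace $M$ by $M\triangleleft H_t$. Since $N_t$ is convex in $G^*$, Lemma 8 shows that $M$ remains a $c$-optimal minimal triangulation. At the end, $M$ agrees with $H$ on every pair of nodes that some agent holds together. Both graphs are sectioned, so $M=H$. By Theorem 10, $H$ has the least cost among minimal solutions. $\square$

For the usual measures of sparseness, the comparison extends to all solutions. Assume that every variable has finitely many values, and at least two. Let $\sigma(Q)$ be the product of the numbers of values of the variables in $Q$. The *total table size* of a chordal graph is the sum of $\sigma(Q)$ over its cliques. Its *largest table size* is the maximum of these numbers.

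**Corollary 15** *Fix one of the following measures, with the additive cost $c$ shown:*

- *number of fill-ins: $\alpha=1$, $\beta=0$;*
- *total table size: $\alpha=0$, $\beta=\sigma$;*
- *largest table size: $\alpha=0$, $\beta(Q)=B^{\sigma(Q)}$, for any fixed $B>|V|$.*

*If every $M_t$ is $c$-optimal, then among all solutions $H$ minimizes this measure, both on $V$ and on each $N_t$ simultaneously.*

Proof:

In each case, minimizing $c$ minimizes the measure. For the third, a chordal graph has at most as many cliques as nodes, so largest table size $w$ implies $B^w\le c<B^{w+1}$.

Every solution contains a minimal solution. By Theorem 14(3), it suffices to show that passing from a chordal graph to a chordal subgraph on the same nodes does not increase the measure. This is clear for the first and third measures.

For total table size, optimality of minimal triangulations is known [2], and we recall the argument. The surplus links can be deleted one at a time so that all intermediate graphs are chordal [8]. When $xy$ is deleted, the common neighbors of $x$ and $y$ are pairwise adjacent, since otherwise a chordless four-cycle would result. Hence exactly one clique $Q$ contains both nodes. It is replaced by at most the two cliques $Q\setminus\{x\}$ and $Q\setminus\{y\}$, each with table size at most $\sigma(Q)/2$. $\square$

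Approximation guarantees for clique size also carry over. Pairwise intersecting subtrees of a tree have a common vertex, so every clique of $H$ lies in some $N_t$. By Lemma 8(1) and induction from the root, it is complete in some $M_v$. Suppose that the largest clique of each $M_t$ is within a factor $\gamma$ of the least possible for $G^*[N_t]$. Every solution triangulates each of these graphs, so the largest clique of $H$ is within the factor $\gamma$ of the least possible for a solution.

## 8 A lower bound for elimination protocols

Can a fixed number of traversals replace the $\rho$ rounds? Some restriction is needed for this question to have content, since agents that complete all their d-sepsets can find a dense solution without communicating. We consider protocols that obtain their links by elimination and take free steps first.

**Definition 16** *An elimination in the order $(N\setminus S,S)$ is* greedy *if it chooses a simplicial node whenever the order permits one. An* elimination protocol *changes the local graphs only by steps of two kinds:*

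- *Local step: agent $t$ chooses a hyperlink $e$ at $t$ and a greedy elimination of its current graph in the order $(N_t\setminus S_e,S_e)$, and adds some or all of the fill-ins.*
- *Message: an agent sends a neighbor some of its links over their d-sepset, and the neighbor adds them.*

*The schedule and all choices are arbitrary, and may depend on the entire instance.*

We regard the steps as a sequence, placing each message at the time of its receipt. SafeCoTriangulate, with the minimum fill-in heuristic used in [10], is an elimination protocol.

**Proposition 17** *OptCoTriangulate is an elimination protocol.*

Proof:

By Lemma 2(1), the new links added by Forward are fill-ins of every elimination in the relevant order.

It remains to obtain $H_t$ by a local step from the current graph $X$, where $G^*[N_t]\subseteq X\subseteq H_t$. Choose any hyperlink $e$ at $t$, and eliminate $X$ greedily in the order $(N_t\setminus S_e,S_e)$. When no permitted node is simplicial, choose a permitted node that is simplicial in $H_t[W]$, where $W$ is the set of remaining nodes. One exists by Lemma 2, because $H_t[W]$ is chordal and $S_e\cap W$ is convex in it.

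Inductively, all fill-ins belong to $H_t$. Adding them to $X$ gives a triangulation of $G^*[N_t]$ contained in $H_t$. By minimality, it equals $H_t$. $\square$

**Theorem 18** *For all $m\ge4$ and $q\ge1$, there is an instance with $n=qm$ agents on a chain and with $m\le\rho\le2m-3$, on which every elimination protocol that reaches a solution sends at least*
$$q\,\frac{(m-2)(m-3)}2\ \ge\ \frac{n(\rho-7)}4$$
*messages. At least $m-3$ of them cross one hyperlink.*

Proof:

[Construction] Take nodes $a_i$ and $b_i$ of *level* $i$, for $1\le i\le m+2$. Make the $a$-nodes a complete set, make the $b$-nodes a complete set, and add $a_1b_1$ and $a_2b_2$. For $1\le j\le m$, agent $P_j$ holds the subgraph induced by the levels $1,\dots,j$ and $j+2$. Arrange the agents in the chain
$$P_1,\ P_3,\ P_5,\ \dots,\ P_6,\ P_4,\ P_2.$$
Thus $P_{j-2}$ is adjacent to $P_j$, and a *central* hyperlink joins $P_{m-1}$ to $P_m$.

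Level $i$ is held by the agents $P_j$ with $j\ge i$, and by $P_{i-2}$ if $i\ge3$. These form a subchain. The d-sepset between $P_{j-2}$ and $P_j$ consists of the levels $1,\dots,j-2$ and $j$. The central d-sepset consists of the levels $1,\dots,m-1$.

Take $q$ copies of this system. Identify $b_1$ of each copy but the last with $a_1$ of the next, and join $P_2$ of the former to $P_1$ of the latter. The new d-sepsets are single nodes, so no link is sent between copies. Every d-sepset has at most $2m-2$ nodes. A central one has exactly that many, and has $\mu_e\ge m$. Hence $m\le\rho\le2m-3$. We now work within one copy.

[Forced links] For $3\le j\le m$, suppose that $a_{j-1}b_{j-1}$ is in $G^*$. Then $a_j,a_{j-1},b_{j-1},b_j$ is an $S$-path for the d-sepset $S$ between $P_{j-2}$ and $P_j$, so $a_jb_j$ is in $G^*$. By induction and Theorem 10, every solution contains $a_mb_m$.

[Local steps] Define the *height* of an agent as the largest level of an end of an $a$–$b$ link in its current graph. Initially every height is 1 or 2. We claim that a local step can raise the height of $P_j$ only from $j-1$ to $j$.

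Let $h$ be the height before the step, and let $S$ be the d-sepset used. Call a node *high* if its level exceeds $h$. All neighbors of a high node carry the same letter, so it is simplicial. It remains so until the first fill-in is made.

Let $z$ be the first node whose elimination needs a fill-in. Then $z$ is not high, and by greediness no high node that the order permits is left at that moment. The height can therefore rise only if $z\notin S$ and $S$ contains a high node. In particular, $P_j$ must hold a node outside $S$ whose level is lower than that of some node of $S$.

Among the hyperlinks at $P_j$, this is possible only for the one to $P_{j-2}$. There the levels outside $S$ are $j-1$ and $j+2$, and the top level of $S$ is $j$. So $j-1\le h<j$, and the only high nodes left have level $j$. This proves the claim.

[Counting] For $3\le j\le m$, let $\tau_j$ be the first step after which some agent has height at least $j$. It exists because $a_mb_m$ is forced. A message cannot raise the maximum height. By the claim, $\tau_j$ is a local step that raises $P_j$ from height $j-1$ to $j$. In particular, $\tau_3<\dots<\tau_m$.

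Let $j<m$. Just after $\tau_j$, only $P_j$ has height $j$. Just before $\tau_{j+1}$, agent $P_{j+1}$ has height $j$. In between, an agent other than $P_j$ can reach height $j$ only through a message from a neighbor of that height. A message must therefore cross each of the $m-j$ hyperlinks between $P_j$ and $P_{j+1}$, including the central one.

These time intervals are disjoint. Each copy thus uses at least $\sum_{j=3}^{m-1}(m-j)=(m-2)(m-3)/2$ messages, and at least $m-3$ of them cross its central hyperlink. Finally, $(m-2)(m-3)\ge m(m-5)$ and $m-5\ge(\rho-7)/2$. $\square$

The theorem does not cover protocols that encode other information in their messages, such as cryptographic ones.

## 9 Comparison with SafeCoTriangulate

We compare the two algorithms on worst-case instances, using the minimum fill-in heuristic of [10] in SafeCoTriangulate.

Each traversal of SafeCoTriangulate (one execution of its procedure CoTriangulate) sends three sets of fill-ins over each hyperlink. On the instances of Theorem 18 it therefore needs at least $(m-3)/3$ traversals to reach a solution. One traversal sufficed in the experiments of [10], but no constant number suffices in general.

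Its result can also be arbitrarily far from optimal, even with three agents. Take sets $U$ and $W$ of $p\ge1$ nodes each, sets $Y$ and $Z$ of two nodes each, and nodes $a$ and $b$, all disjoint. Make each of $U\cup\{a\}$, $W\cup\{b\}$, $Y$ and $Z$ complete. Join every node of $Y\cup Z$ to every node of $U\cup W\cup\{a,b\}$. On the chain $A_1,A_2,A_3$, the agents hold induced subgraphs: $A_1$ holds $\{a,b\}\cup Y\cup Z$, $A_2$ holds all nodes, and $A_3$ holds all except $a$ and $b$.

Paths through $U$ force the four links between $Y$ and $Z$. With these links the graph is the union of two cliques that meet in $Y\cup Z$. It is chordal, and both d-sepsets are convex in it. It is therefore the only minimal solution, and OptCoTriangulate returns it.

Now start SafeCoTriangulate at $A_1$. Eliminating a node of $Y\cup Z$ costs one fill-in, namely $ab$, while eliminating $a$ or $b$ costs four. So $ab$ is added. For all $u\in U$ and $w\in W$, the path $u,a,b,w$ has its interior outside the d-sepset of $A_2$ and $A_3$. By Proposition 5, any solution containing $ab$ contains all $p^2$ links $uw$. Table 1 summarizes the outcome.

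| Algorithm | Fill-ins | Nodes in largest clique |
|---|---|---|
| SafeCoTriangulate, started at $A_1$ | at least $p^2+5$ | at least $2p+4$ |
| OptCoTriangulate, any root | $4$ | $p+5$ |

Table 1: The two algorithms on the three-agent instance.

## 10 Complexity analysis

Let $k$ be the largest number of nodes held by an agent, and let $s$ be the size of the largest d-sepset. Then $\rho\le\min(s-1,n)$. The total number of messages is at most
$$\sum_e(2r_e+1)\le(2\rho+1)(n-1).$$
By Theorem 18, this is optimal up to a constant factor in the worst case among elimination protocols. A link that has already crossed a hyperlink need not be sent again, so at most $\binom{|S_e|}2$ links need to cross $e$ in total.

Forward finds the components outside the d-sepset and their boundaries in time $O(k^2)$. It completes the boundaries in time $O(ks^2)$. A minimal triangulation can be found in time $O(k^3)$ [8]. Hence the agents obtain a minimal solution in total time
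$$O\big(n\rho\,(k^2+ks^2)+nk^3\big).$$

For an optimal solution, the last term is replaced by $n$ exact triangulation problems on at most $k$ nodes each. These are independent and can be solved in parallel. Minimizing fill-ins is NP-hard [13], and this difficulty cannot be avoided: when two agents share a single node, the requirements place no constraint on their triangulations.

## 11 Conclusion

The links forced by the d-sepsets form a graph $G^*$ whose minimal triangulations are exactly the minimal solutions of cooperative triangulation. The part of $G^*$ over a d-sepset is found within $r_e$ rounds. After that, agents can triangulate independently and reconcile their choices in one pass. Thus the privacy requirement costs nothing in the quality of the solution: exact local optimization gives an optimum for the system and for each agent together. The worst-case number of messages is of the best possible order for elimination protocols.
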